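\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Deep ReLU networks attain the optimal dimension-free exponent\\ for generalized bandlimited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanelli, Yang and Du approximated generalized bandlimited functions to accuracy $\epsilon$, in any dimension, by deep ReLU networks with about $\epsilon^{-2}$ units. Under the same hypotheses, we replace the exponent $2$ by any number larger than $1/(1+\theta_s)$, and we prove that no activation function allows a number smaller than $1/(1+\theta_s)$. Here $s>1$ is the Bernstein parameter of the kernel and $\theta_s$ is the exponent in a determinant problem of Hadamard type. The optimal exponent is less than $1$ for every $s$, tends to $1$ as $s\to1$, and equals $2/3$ exactly when $s$ is at least the golden ratio. The proof combines low-rank approximation, multilevel sampling and the Chinese remainder theorem.
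\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Most theorems in which neural networks escape the curse of dimensionality rest on random sampling, and so they pay about $\epsilon^{-2}$ units for accuracy $\epsilon$. In this paper, we show that deep ReLU networks approximate \textit{generalized bandlimited functions} with fewer than $\epsilon^{-1}$ units, still uniformly in the dimension $d$, and we identify the best exponent. We first fix the terminology.

A \textit{unit} applies the activation function $\sigma(t)=\max(0,t)$ to an affine function of the inputs and of the units in earlier layers. As in \cite{myd,yarotsky2017}, connections may skip layers. The output of a network is an affine function of its inputs and units. The \textit{depth} $L$ counts the hidden layers and the \textit{size} $W$ counts the units. The weights are unrestricted.

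Dimension-free rates go back to Barron \cite{barron}, who derived the error $W^{-1/2}$ from a theorem of Maurey \cite{pisier}. Later refinements add a term of order $1/d$ to the exponent, both for shallow networks \cite{makovoz,siegelxu} and, recently, for deep ones \cite{mayang}. This gain disappears as $d$ grows. Other methods give better exponents at the price of constants that depend on $d$. Discrepancy theory gives sums of $\OO(\sqrt d/\epsilon)$ ridge functions when the kernel has a rapidly convergent Taylor series \cite{karnin}, and analytic functions are approximated exponentially fast in fixed dimension \cite{ewang}. Very deep networks double the classical rates for H\"older functions \cite{yarotsky2018}, and Ma and Yang \cite{mayang} ask whether a similar effect occurs for spectral Barron functions.

We consider the functions introduced by Montanelli, Yang and Du \cite{myd},
\begin{equation}\label{eq:f}
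f(x)=\int_{[-M,M]^d}F(w)K(w\cdot x)\,dw,\qquad x\in B=[0,1]^d,\qquad C_F=\int_{[-M,M]^d}|F(w)|\,dw,
\end{equation}
where $M\geq1$, $F$ is square-integrable, and $t\mapsto K(dMt)$ is analytic and bounded by $C_K$ in the open Bernstein ellipse $E_s$, $s>1$, whose semi-axes are $(s\pm s^{-1})/2$. Their main theorem also assumes $|K|\leq1$ on $[-dM,dM]$. With $N=C_F\sqrt{\mu(B)}/\epsilon$, it provides accuracy $\epsilon$ in $L^2(\mu)$, for any finite measure $\mu$, with
\begin{equation}\label{eq:myd}
L=\OO\left(\frac{\log^2(C_KN)}{\log^2s}\right),\qquad W=\OO\left(N^2\,\frac{\log^2(C_KN)}{\log^2s}\right).
\end{equation}
Ben-Shaul, Galanti and Dekel \cite{benshaul} saved one logarithm by using multiplication gates; see also \cite{chenwu} for related estimates. We know of no published bound for this class that lowers the exponent $2$ uniformly in $d$.

We attach to the ellipse a number $\theta_s\in(0,1/2]$, which measures how far Hadamard's inequality can be improved for matrices of kernel values. It satisfies
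\begin{equation}\label{eq:theta}
\min\left\{\frac12,\ \frac2\pi\arctan(s-s^{-1})\right\}\leq\theta_s\leq\min\left\{\frac12,\ s-s^{-1}\right\}.
\end{equation}
Our main result is that the size
\[
W=\OO_{s,\alpha}\big((C_KN)^{\alpha}\big)
\]
is sufficient in all dimensions if $\alpha>1/(1+\theta_s)$, and insufficient for every activation function if $\alpha<1/(1+\theta_s)$. We also prove two variants. At the depth in \eqref{eq:myd}, every exponent above $2/(1+2\theta_s)$ is attainable, and this threshold is less than $2$. If the dependence on $C_K$ is to stay polylogarithmic, as one needs for $K(t)=e^{it}$, the size can be made linear in $N$ up to logarithms.

Section \ref{sec:networks} shows that networks evaluate long sums of ridge polynomials with few units (Proposition \ref{prop:sums}). Section \ref{sec:kernels} defines $\theta_s$ and proves \eqref{eq:theta} (Theorem \ref{thm:theta}). Section \ref{sec:main} contains the main theorem (Theorem \ref{thm:main}), and Section \ref{sec:lower} the matching lower bound (Theorem \ref{thm:lower}). From now on, constants in $\OO(\cdot)$ are absolute unless a subscript indicates otherwise, and $\log=\log_2$.

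%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation properties of deep ReLU networks}\label{sec:networks}

Let $\KK_s$ be the set of functions that are analytic and bounded by $1$ in $E_s$, and real on $[-1,1]$. A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $t^m$ in $E_t$ (Bernstein), and its derivative is bounded by $m^2$ on $[-1,1]$ (Markov). The $l$th Chebyshev coefficient of $\phi\in\KK_s$ has modulus at most $2s^{-l}$ \cite[Thm.~8.1]{trefethen}. Hence the Chebyshev truncation $P$ of $\phi$ of degree $m\geq1$ satisfies
\begin{equation}\label{eq:cheb}
|\phi-P|\leq\frac{2s^{-m}}{s-1}\ \text{ on }[-1,1],\qquad
|P^{(q)}|\leq4m^{2q+1}(t/s)^m\ \text{ in }E_t,\quad t\geq s,\ q\geq0.
\end{equation}
We recall the following result from \cite[Sec.~2]{myd}.

\begin{theorem}[Analytic functions]\label{thm:analytic}
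Every $\phi\in\KK_s$ can be approximated uniformly on $[-1,1]$ to accuracy $0<\epsilon\leq1/2$ by a ReLU network of depth and size $\OO_s(\log^2(1/\epsilon))$.
\end{theorem}

Using this theorem on each summand of a sum of $J$ ridge functions costs at least $J$ units. We now show that about $\sqrt J$ units suffice when there are few variables. By a \textit{term} of degree $m$ in $z\in\R^\rho$ we mean a polynomial
\[
P(a\cdot z)\,Q(z),\qquad\deg P\leq m,\quad\deg Q\leq2.
\]
Its \textit{coefficients} are the entries of $a$ and the monomial coefficients of $P$ and $Q$.

The proof uses bit extraction \cite{bartlett,yarotsky2018} and repeated folding \cite{telgarsky}. Running many computations inside one integer through the Chinese remainder theorem is a standard device in homomorphic encryption \cite{smart}. For networks, several numbers are packed into one in \cite{vardi}, and function values are stored as residues in \cite{fan}.

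\begin{proposition}[Sums of ridge polynomials]\label{prop:sums}
Let $m,\rho,J,r,b$ be positive integers with $\rho\leq r$, $J\rho\leq r^2$ and $b\geq m+\log r$. Let $g$ be a sum of $J$ terms of degree $m$ in $\rho$ variables, each with $\|a\|_1\leq1$ and with coefficients in $[-2^b,2^b]$. For any affine map $z:B\to[-1,1]^\rho$ and any probability measure $\mu$ on $B$, there is a deep ReLU network $\wt g$ of size
\[
W=\OO(rm^2b)
\]
such that $\|\wt g-g\circ z\|_{L^2(\mu)}\leq2^{-b}$.
\end{proposition}

\begin{proof}
\textit{Rounding.} Let $\beta$ be a large constant multiple of $b$. Round all coefficients toward zero to multiples of $2^{-\beta}$, and replace $z$ by $2^{-\beta}Z$, where $Z_i=\min\{\lfloor2^\beta z_i\rfloor,2^\beta-1\}$. The arguments $a\cdot z$ stay in $[-1,1]$, so $g$ changes by at most $2^{\OO(b)-\beta}\leq2^{-b-2}$. After multiplication by $S=2^{(2m+4)\beta}$, the rounded sum becomes a sum $G(Z)$ of $J$ terms in $Z$ with integer coefficients. The absolute values of these terms add up to at most some integer $H=2^{\OO(mb)}$. Suppose for now that the $\beta+1$ binary digits of each $Z_i+2^\beta$ are available.

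\textit{Packing.} For $1\leq l\leq r$, let $p_l$ be the least power of the $l$th prime with $p_l\geq4H^2$, so that $p_l=2^{\OO(mb)}$. Adding zero terms if necessary, split $G$ into $\lceil J/r\rceil$ groups of $r$ terms. For each group, the Chinese remainder theorem gives a single term whose coefficients lie in $[0,p_1\cdots p_r)$ and agree modulo $p_l$ with those of the $l$th term of the group, for every $l$. Let $X$ be the sum of these packed terms at $Z$, and let $y_l$ be the sum of the $l$th terms of all groups at $Z$. Then
\[
X\equiv y_l\pmod{p_l},\qquad\sum_ly_l=G(Z),\qquad\sum_l|y_l|\leq H,\qquad|X|\leq2^{\OO(rm^2b)}.
\]

We compute $X$ exactly. For a digit $\xi\in\{0,1\}$ and a quantity $Y$ with $|Y|\leq U$,
\[
\xi Y=\sigma(Y-U+2U\xi)-U\xi.
\]
Thus a product $Z_iY$ costs $\beta+1$ units. It follows that $\rho(\beta+1)$ units suffice to multiply by $a\cdot Z$, and also to compute $Q(Z)=Q(0)+\sum_iZ_iY_i$, where the $Y_i$ are affine in $Z$. For $P(t)=\sum c_kt^k$, Horner's rule $Y\leftarrow(a\cdot Z)Y+c_kQ(Z)$ then evaluates a packed term with $\OO(m\rho b)$ units. Since $\lceil J/r\rceil\rho\leq2r$, the number $X$ costs $\OO(rmb)$ units.

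\textit{Unpacking.} Put $u_l=\lfloor p_l/(4H)\rfloor$ and $v=\sum_l2u_ly_l/p_l$. From $0\leq1/(2H)-2u_l/p_l\leq2/p_l$ we get $|v|\leq1/2$ and $|2Hv-G(Z)|\leq1$. Moreover,
\[
t=\frac12+X\sum_l\frac{2u_l}{p_l}\equiv\frac12+v\pmod2,
\]
so $1/2+v$ is the distance from $t$ to $2\Z$. We have $|t|\leq2^n$ with $n=\OO(rm^2b)$. Apply $t\mapsto|t|$, and then $t\mapsto|t-2^k|$ for $k=n-1,\ldots,1$. These maps preserve the distance to $2\Z$ and bring $t$ into $[0,2]$, where that distance is $1-|t-1|$. Hence $\OO(n)$ units produce $2Hv/S$, which is within $2^{-b-1}$ of $g(z)$.

\textit{Digits.} Starting from the most significant one, each digit is the indicator of $t\geq0$, for some affine function $t$ of $z_i$ and of the previous digits. Replace each indicator by $\sigma(t/\eta+1)-\sigma(t/\eta)$, which costs $\OO(\rho b)$ units in all. With two more units, clip the output to the range of $g\circ z$. For each fixed $x$, all digits are exact once $\eta$ is small enough. By dominated convergence, the error in $L^2(\mu)$ is at most $2^{-b}$ for some $\eta>0$.
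\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation properties of analytic kernels}\label{sec:kernels}

Write $\Omega=[-1,1]^d$, and $A(w,x)=w\cdot x/d\in[-1,1]$ for $(w,x)\in\Omega\times B$. We shall be interested in kernels $\Phi:\Omega\times B\to\R$ such that
\begin{equation}\label{eq:det}
\left|\det\big[\Phi(w_i,x_j)\big]_{i,j=1}^n\right|^{1/n}\leq\Lambda n^{1/2-\theta}\qquad\text{for all }n\geq1,\ w_i\in\Omega,\ x_j\in B.
\end{equation}

\begin{definition}[Determinant exponent]
For a continuous function $\phi:[-1,1]\to\R$ and $0\leq\theta\leq1/2$, let $[\phi]_\theta\in[0,\infty]$ be the least $\Lambda$ for which $\Phi=\phi(A)$ satisfies \eqref{eq:det} in every dimension $d$. We call $\theta$ admissible for $s$ if $\sup_{\phi\in\KK_s}[\phi]_\theta<\infty$, and we denote by $\theta_s$ the supremum of the admissible values.
\end{definition}

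The case $n=1$ gives $\max_{[-1,1]}|\phi|\leq[\phi]_\theta$, and Hadamard's inequality gives equality for $\theta=0$. Every $\theta\in[0,\theta_s)$ is admissible. Small determinants lead to low-rank approximations, by the maximal volume argument of Goreinov and Tyrtyshnikov \cite{goreinov}.

\begin{proposition}[Low-rank approximation]\label{prop:rank}
Let $\Phi$ be continuous and satisfy \eqref{eq:det} with $\Lambda>0$. For any probability measure $\mu$ on $B$ and any integer $J\geq1$, there are $n<J$ points $w_j\in\Omega$ and continuous functions $a_j:\Omega\to[-1,1]$ such that
\[
R(w,x)=\Phi(w,x)-\sum_{j=1}^na_j(w)\Phi(w_j,x)
\]
satisfies $|R|\leq J\Lambda$ and $\|R(w,\cdot)\|_{L^2(\mu)}\leq2\Lambda J^{-\theta}$ for every $w\in\Omega$.
\end{proposition}

\begin{proof}
Put $\tau=2\Lambda J^{-\theta}$. Let $G(w_1,\ldots,w_n)$ be the Gram determinant of the functions $\Phi(w_j,\cdot)$ in $L^2(\mu)$, with $G=1$ for $n=0$. By the integral form of the Cauchy--Binet formula,
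\[
G(w_1,\ldots,w_J)=\frac1{J!}\int_{B^J}\det\big[\Phi(w_i,x_j)\big]^2\,d\mu^J\leq(e\Lambda^2J^{-2\theta})^J<\tau^{2J}.
\]
Maximize $\tau^{-2n}G(w_1,\ldots,w_n)$ over $0\leq n\leq J$ and over all points. The maximum is at least $1$, so a maximizer has $n<J$ and $G>0$. Let $\sum_ja_j(w)\Phi(w_j,\cdot)$ be the orthogonal projection of $\Phi(w,\cdot)$ onto the span of the selected functions. Appending $w$ multiplies $G$ by $\|R(w,\cdot)\|^2$, so this norm is at most $\tau$. Replacing $w_j$ by $w$ multiplies $G$ by at least $a_j(w)^2$, so $|a_j(w)|\leq1$. Finally, $|\Phi|\leq\Lambda$ gives $|R|\leq J\Lambda$.
\end{proof}

We turn to the size of $\theta_s$. Let $s_*=(1+\sqrt5)/2$, so that $s_*-s_*^{-1}=1$.

\begin{theorem}[Bounds for the determinant exponent]\label{thm:theta}
The inequalities \eqref{eq:theta} hold for every $s>1$. Moreover, $\theta_s=1/2$ if and only if $s\geq s_*$, and $1/2$ is admissible if $s>s_*$.
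\end{theorem}

\begin{proof}
For a matrix $X$ with at most $n$ rows and columns and with singular values $\lambda_1\geq\lambda_2\geq\cdots$, let $\|X\|_p=n^{-1}(\sum\lambda_l^p)^{1/p}$. If $X$ is $n\times n$ and $1/p=1/2+\theta$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
|\det X|^{1/n}\leq n^{1/2-\theta}\|X\|_p.
\end{equation}
We also use the factorization norm $\gamma_2(X)$, the infimum of $\max_i|a_i|\max_j|b_j|$ over all representations $X_{ij}=\langle a_i,b_j\rangle$; see \cite{lee}. It is submultiplicative for entrywise products, and it dominates both $\|X\|_1$ and the entries of $X$. Functions are applied to matrices entrywise. If $\gamma_2(T)\leq1-\eta$ and $\psi$ is analytic in the unit disk, then Cauchy's estimates for its Taylor coefficients give
\begin{equation}\label{eq:disk}
\gamma_2(\psi(T))\leq\eta^{-1}\sup_{|t|<1}|\psi(t)|.
\end{equation}

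\textit{Lower bound.} Fix $0<\kappa\leq\pi/4$ with $\tan\kappa<s-s^{-1}$. The closed elliptical region $D$ with real semi-axis $1$ and imaginary semi-axis $\frac12\tan\kappa$ lies in $E_s$. Choose $\eta\leq1/6$, the reciprocal of an integer, so that the closed $3\eta$-neighborhood of $D$ lies in $E_s$ too.

Let $\phi\in\KK_s$ and $X=[\phi(A(w_i,x_j))]$. Denote by $\bar w$ and $\bar x$ the means of the coordinates of $w$ and $x$. Cut $[-1,1]$ and $[0,1]$ into intervals of length $\eta$, and group the rows and columns according to the intervals that contain $\bar w_i$ and $\bar x_j$. There are at most $2\eta^{-2}$ blocks, so it suffices to bound $\|\cdot\|_p$ on one of them.

In this block, let $u$ be the value of $\bar w_i$ closest to $0$, and $v$ the value of $\bar x_j$ closest to $1/2$. For its rows $w$ and columns $x$ we have
\[
A(w,x)-uv=\frac1d(w-\bar w\mathbf1)\cdot(x-\bar x\mathbf1)+(\bar w-u)\bar x+u(\bar x-v),
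\]
with $|w-\bar w\mathbf1|^2\leq d(1-u^2)$ and $|x-\bar x\mathbf1|^2\leq dv(1-v)$. Put $r_0=\sqrt{(1-u^2)v(1-v)}$ and $r_1=r_0+3\eta\leq1$. The block is therefore $\phi(uv+r_1T)$ for a real matrix $T$ with $\gamma_2(T)\leq(r_0+2\eta)/r_1\leq1-\eta$.

We claim that
\begin{equation}\label{eq:lens}
uv+r_1\tanh\xi\in E_s\qquad\text{whenever }|\im\xi|\leq\kappa.
\end{equation}
Indeed, $\tanh(a+ib)=(\sinh2a+i\sin2b)/(\cosh2a+\cos2b)$. For $|b|\leq\kappa$ we have
\[
\sin2b=(1+\cos2b)\tan b,\qquad\sinh^22a+(1+\cos2b)^2\leq(\cosh2a+\cos2b)^2.
\]
So $\tanh\xi$ lies in the closed ellipse with semi-axes $1$ and $\tan\kappa$. For $\zeta=uv+r_0\tanh\xi$ and real $\alpha,\beta$, the Cauchy--Schwarz inequality now gives
\begin{align*}
\alpha\re\zeta+\beta\im\zeta
&\leq|u|\,|\alpha|v+\sqrt{1-u^2}\sqrt{v(1-v)(\alpha^2+\beta^2\tan^2\kappa)}\\
&\leq\sqrt{v\alpha^2+v(1-v)\beta^2\tan^2\kappa}\leq\sqrt{\alpha^2+\tfrac14\beta^2\tan^2\kappa}.
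\end{align*}
The last expression is the support function of $D$. Hence $\zeta\in D$, and \eqref{eq:lens} follows because $|\tanh\xi|\leq1$.

If $s>s_*$, we may take $\kappa=\pi/4$. Since $\tanh$ maps the strip $|\im\xi|<\pi/4$ onto the unit disk, \eqref{eq:disk} bounds the norm $\|\cdot\|_1$ of the block by $\eta^{-1}$. By \eqref{eq:amgm}, $1/2$ is admissible.

For general $s$, the function $g(\xi)=\phi(uv+r_1\tanh\xi)/\cosh^2\xi$ is analytic and $\OO(e^{-2|\re\xi|})$ on the strip $|\im\xi|\leq\kappa$. Shifting the contour shows that $\widehat g(\omega)=\OO(e^{-\kappa|\omega|})$. Fourier inversion gives, for $-1<t<1$,
\[
\phi(uv+r_1t)=\int_\R\widehat g(\omega)\psi_\omega(t)\,d\omega,\qquad\psi_\omega(t)=\frac{e^{i\omega\artanh t}}{1-t^2}.
\]
The entries of $\psi_\omega(T)$ are bounded by $\eta^{-1}$, so $\|\psi_\omega(T)\|_2\leq\eta^{-1}$. Using \eqref{eq:disk} for the numerator and the geometric series for the denominator, we get $\|\psi_\omega(T)\|_1\leq\eta^{-2}e^{\pi|\omega|/4}$. For $1/p=1/2+\theta$, H\"older's inequality yields
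\[
\|\psi_\omega(T)\|_p\leq\|\psi_\omega(T)\|_1^{2\theta}\,\|\psi_\omega(T)\|_2^{1-2\theta}\leq\eta^{-2}e^{\pi\theta|\omega|/2}.
\]
This is integrable against $e^{-\kappa|\omega|}$ when $\theta<2\kappa/\pi$. By \eqref{eq:amgm}, all such $\theta$ are admissible, which proves the first inequality in \eqref{eq:theta}.

\textit{Upper bound.} Let $\theta$ be admissible and $X$ as above. Apply Proposition \ref{prop:rank} with $\mu$ uniform on the $x_j$. This gives $\sum_{l\geq J}\lambda_l^2=\OO_{s,\theta}(n^2J^{-2\theta})$ for all $J$, hence $\lambda_l=\OO_{s,\theta}(nl^{-1/2-\theta})$. Therefore $\|X\|_p=\OO_{s,p}(1)$ whenever $1/2\leq1/p<1/2+\theta_s$.

For $0<\tau<\pi/2$, the functions $\cos(2\tau dt)$ and $\sin(2\tau dt)$ belong to $\KK_s$ after division by $e^{(s-s^{-1})\tau d}$. The matrix $[e^{2i\tau w\cdot x}]$, indexed by $w\in\{\pm1\}^d$ and $x\in\{0,1\}^d$, is the $d$th Kronecker power of a $2\times2$ matrix with singular values $2\cos\tau$ and $2\sin\tau$. Letting $d\to\infty$, we find
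\[
(\cos^p\tau+\sin^p\tau)^{1/p}\leq e^{(s-s^{-1})\tau}.
\]
By continuity this holds for $1/p=1/2+\theta_s$. If $\theta_s=1/2$, then $\tau\to0$ gives $s-s^{-1}\geq1$, that is, $s\geq s_*$. For $\tau=\pi/6$, the weighted arithmetic--geometric mean inequality bounds the left-hand side from below:
\[
\left(\tfrac34\big(\tfrac43\big)^{p\theta_s}+\tfrac14\,4^{p\theta_s}\right)^{1/p}\geq e^{c\theta_s},\qquad c=\tfrac34\ln\tfrac43+\tfrac14\ln4>0.56>\frac\pi6.
\]
Thus $\theta_s\leq s-s^{-1}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of generalized bandlimited functions by deep ReLU networks}\label{sec:main}

In the next three statements, $\nu$ and $\mu$ are probability measures on $\Omega$ and $B$. We need Maurey's theorem \cite{pisier} in the following form, which comes from computing the variance of a mean of $J$ independent samples.

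\begin{theorem}[Maurey's theorem]\label{thm:maurey}
For any bounded measurable $\Psi:\Omega\times B\to\R$ and any integer $J\geq1$, there is an average $\nu'$ of $J$ point masses such that
\[
\left\|\int\Psi(w,\cdot)\,d(\nu-\nu')(w)\right\|_{L^2(\mu)}\leq J^{-1/2}\|\Psi\|_{L^2(\nu\times\mu)}.
\]
\end{theorem}

One does better by integrating a low-rank part exactly and sampling only the rest. This idea underlies \cite{makovoz,siegelxu}, and its link with spectral decay is familiar from kernel quadrature \cite{bach}. Here it has to be carried out in the presence of a second, small factor.

\begin{proposition}[Sampling the residual]\label{prop:residual}
Let $\Phi$ be as in Proposition \ref{prop:rank}. Let $\Xi:\Omega\times B\to[-2,2]$ be measurable, with $|\Xi|\leq\eta$ outside a set of $\nu\times\mu$-measure at most $\delta$. For any integer $J\geq1$, there are at most $2J$ points $w_j\in\Omega$ and signed measures $\nu_j$, each of total variation at most $2$, such that
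\[
\bigg\|\int\Phi(w,\cdot)\Xi(w,\cdot)\,d\nu(w)-\sum_j\Phi(w_j,\cdot)\int\Xi(w,\cdot)\,d\nu_j(w)\bigg\|_{L^2(\mu)}\leq2\Lambda\left(\eta J^{-1/2-\theta}+\sqrt{J\delta}\right).
\]
\end{proposition}

\begin{proof}
Take $R$, $a_j$ and $w_j$ from Proposition \ref{prop:rank}. Then $\|R\,\Xi\|_{L^2(\nu\times\mu)}\leq2\Lambda J^{-\theta}\eta+2J\Lambda\sqrt\delta$. Apply Theorem \ref{thm:maurey} to $R\,\Xi$, and observe that
\[
\int R\,\Xi\,d(\nu-\nu')=\int\Phi\,\Xi\,d\nu-\int\Phi\,\Xi\,d\nu'-\sum_{j=1}^n\Phi(w_j,\cdot)\int a_j\,\Xi\,d(\nu-\nu').
\]
The last two expressions contain $J+n$ summands of the required form.
\end{proof}

With about $r$ units, Proposition \ref{prop:sums} handles $r^2/\rho$ terms in $\rho$ variables. We shall therefore split the target function into pieces that need fewer terms as they involve more variables. The splitting follows the multilevel Monte Carlo principle \cite{heinrich,giles}. Its levels come from sampling coordinates, a device used for networks in \cite{daniely}.

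\begin{proposition}[Polynomial kernels]\label{prop:poly}
Let $0\leq\theta\leq1/2$ and $m\geq1$, and let $P$ be a real polynomial of degree at most $m$ with $[P^{(q)}]_\theta\leq\Lambda$ for $0\leq q\leq3$. Let $h:\Omega\to[-1,1]$ be measurable and
\[
g(x)=\int h(w)P(A(w,x))\,d\nu(w).
\]
For any power of two $r\geq2$, there is a deep ReLU network $\wt g$ of size
\[
W=\OO\big(r(m+\log r)^4\big)
\]
such that $\|\wt g-g\|_{L^2(\mu)}=\OO(\Lambda r^{-1-\theta}\log^3r)$.
\end{proposition}

\begin{proof}
By scaling we may assume $\Lambda=1$. Then $|P^{(q)}|\leq1$ on $[-1,1]$ for $q\leq3$.

\textit{The levels.} Draw $i_1,\ldots,i_r$ independently and uniformly from $\{1,\ldots,d\}$. For $1\leq\rho\leq r$, put
\[
A_\rho(w,x)=\frac1\rho\sum_{l=1}^\rho w_{i_l}x_{i_l},\qquad\eta_\rho=4\sqrt{\frac{\ln r}{\rho}}.
\]
For fixed $w$, $x$ and $\rho$, Hoeffding's inequality bounds the probability of $|A_\rho-A|>\eta_\rho$ by $2r^{-8}$. By Fubini's theorem, we can fix the indices so that $|A_\rho-A|\leq\eta_\rho$ for all $\rho\leq r$, outside a set of $\nu\times\mu$-measure at most $\delta=2r^{-7}$. We always take $J\leq r^2$ below. The exceptional set then adds $\OO(r^{-5/2})$ to each error, and we omit this contribution.

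The kernel $A_\rho$ is the kernel $A$ of dimension $\rho$, evaluated at the selected coordinates. Hence each $\Phi=P^{(q)}(A_\rho)$ satisfies \eqref{eq:det} with $\Lambda=1$. Let $\rho_0$ be the power of two in $(r^\theta/2,r^\theta]$, and write
\[
P(A)=P(A_{\rho_0})+\sum_\rho\big[P(A_{2\rho})-P(A_\rho)\big]+\big[P(A)-P(A_r)\big],
\]
where $\rho$ runs over the powers of two in $[\rho_0,r)$. We multiply each piece by $h$ and approximate its integral with respect to $\nu$.

\textit{The first level.} Apply Proposition \ref{prop:residual} with $\Phi=P(A_{\rho_0})$, $\Xi=h$ and $J=r^2/\rho_0\geq r^{2-\theta}$. We obtain at most $2J$ terms in $\rho_0$ variables. The error is $\OO(r^{-1-\theta})$, because $(2-\theta)(1/2+\theta)\geq1+\theta$.

\textit{The middle levels.} Let $J=r^2/\rho\geq r$ and $D=A_{2\rho}-A_\rho$. For each $w$, $D$ is a linear form in $x_{i_1},\ldots,x_{i_{2\rho}}$ whose coefficients have $\ell^1$-norm at most $1$. Outside the exceptional set, $|D|\leq2\eta_\rho$. By Taylor's formula,
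\begin{equation}\label{eq:taylor}
P(A_{2\rho})-P(A_\rho)=P'(A_\rho)D+\tfrac12P''(A_\rho)D^2+T,\qquad|T|\leq|D|^3.
\end{equation}
For the first two summands we use Proposition \ref{prop:residual}, with $\Xi=hD$ and $\Xi=hD^2/2$. The error is
\[
\OO\big(\eta_\rho J^{-1/2-\theta}\big)=\OO\big(r^{-1}J^{-\theta}\log^{1/2}r\big)=\OO\big(r^{-1-\theta}\log^{1/2}r\big).
\]
For $hT$ we use Theorem \ref{thm:maurey}. Since $\rho\geq\rho_0$, the error is
\[
\OO\big(\eta_\rho^3J^{-1/2}\big)=\OO\big(r^{-1}\rho^{-1}\log^{3/2}r\big)=\OO\big(r^{-1-\theta}\log^{3/2}r\big).
\]
By \eqref{eq:taylor}, each sample of $T$ is a sum of four terms. This level thus produces at most $8J$ terms in $2\rho$ variables.

\textit{The last level.} Let $J=r$ and $D=A-A_r$, so that
\[
P(A)-P(A_r)=P'(A_r)D+T,\qquad|T|\leq D^2.
\]
Proposition \ref{prop:residual} with $\Xi=hD$, and Theorem \ref{thm:maurey} for $hT$, give the error
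\[
\OO\big(\eta_rr^{-1/2-\theta}+\eta_r^2r^{-1/2}\big)=\OO\big(r^{-1-\theta}\log r\big).
\]
We obtain at most $5r$ summands. They may involve all $d$ coordinates. However, each has the form $4P^{(q)}(z_1)z_2$, with $q\leq1$ and with its own affine map $(z_1,z_2):B\to[-1,1]^2$.

\textit{The network.} The ellipse $E_3$ contains the closed unit disk, so the monomial coefficients of $P$, $P'$ and $P''$ are at most $3^m$ in modulus. All other coefficients of our terms are $\OO(1)$, and $\|a\|_1\leq1$ in each of them. We may therefore use Proposition \ref{prop:sums} with some $b=\OO(m+\log r)$ such that $2^{-b}\leq r^{-3}$.

We apply it once to the first level and once to each middle level, with $4r$ in place of $r$. Each application costs $\OO(rm^2b)$ units. We then apply it separately to each summand of the last level, viewed as one term in two variables, at a cost of $\OO(m^2b)$ units each. The sum of these networks has size $\OO(rm^2b\log r)$ and introduces a further error $\OO(r^{-2})$. Adding the errors of the $\OO(\log r)$ levels gives the result.
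\end{proof}

We can now state and prove the main theorem.

\begin{theorem}[Deep networks for generalized bandlimited functions]\label{thm:main}
Let $f$ be a real-valued function of the form \eqref{eq:f}, where $t\mapsto K(dMt)$ is analytic and bounded by $C_K\geq1$ in $E_s$. Let $\mu$ be a finite Borel measure on $B$, let $\epsilon>0$, and put $N=\max\{2,C_F\sqrt{\mu(B)}/\epsilon\}$. Let $\theta$ be admissible for $s$; this includes every $\theta\in[0,\theta_s)$, and $\theta=1/2$ if $s>s_*$. Then there are deep ReLU networks $\wt f$ with
\[
\|\wt f-f\|_{L^2(\mu)}\leq\epsilon
\]
of each of the following three kinds.
\begin{enumerate}
\item[(i)] The size is
\[
W=\OO_{s,\theta}\left((C_KN)^{\frac1{1+\theta}}\log^{14}(C_KN)\right).
\]
\item[(ii)] The depth and the size are
\[
L=\OO_{s,\theta}\left(\log^2(C_KN)\right),\qquad W=\OO_{s,\theta}\left((C_KN)^{\frac2{1+2\theta}}\log^2(C_KN)\right).
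\]
\item[(iii)] Provided that $|K|\leq1$ on $[-dM,dM]$, the size is
\[
W=\OO\left(N(m+\log N)^{13}\right),\qquad m=\left\lceil\frac1{\log s}\log\frac{8sC_KN}{s-1}\right\rceil.
\]
\end{enumerate}
None of the implied constants depends on $d$ or $M$.
\end{theorem}

\begin{proof}
We may assume $C_F\mu(B)>0$. Let $k(t)=K(dMt)$, and let $\nu$ be the probability measure on $\Omega$ with density proportional to $|F(Mw)|$. Write $F(Mw)=|F(Mw)|e^{i\chi(w)}$. The functions
\[
k_1(t)=\frac{k(t)+\overline{k(\bar t)}}2,\qquad k_2(t)=\frac{k(t)-\overline{k(\bar t)}}{2i}
\]
belong to $C_K\KK_s$. Taking real parts in \eqref{eq:f} gives
\[
f=C_F\int\cos\chi\;k_1(A)\,d\nu-C_F\int\sin\chi\;k_2(A)\,d\nu.
\]
Normalize $\mu$ to a probability measure. It then suffices to approximate each of the two integrals to accuracy $1/(2N)$. Equivalently, we approximate $g=\int h\,\phi(A)\,d\nu$ to accuracy $\epsilon_0=1/(2C_KN)$, where $\phi=k_j/C_K\in\KK_s$ and $|h|\leq1$.

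(i) By \eqref{eq:cheb}, a Chebyshev truncation $P$ of some degree $m=\OO_s(\log(1/\epsilon_0))$ is within $\epsilon_0/2$ of $\phi$, and $P^{(q)}/(4m^7)\in\KK_s$ for $q\leq3$. So Proposition \ref{prop:poly} applies with $\Lambda=\OO_{s,\theta}(m^7)$. Its error is at most $\epsilon_0/2$ for some
\[
r=\OO_{s,\theta}\left(\big(\epsilon_0^{-1}\log^{10}(1/\epsilon_0)\big)^{\frac1{1+\theta}}\right),
\]
and the size is then $\OO_{s,\theta}(r\log^4(1/\epsilon_0))$.

(ii) Apply Proposition \ref{prop:residual} with $\Phi=\phi(A)$, $\Xi=h$, $\eta=1$ and $\delta=0$. For some $J=\OO_{s,\theta}(\epsilon_0^{-2/(1+2\theta)})$, the function $g$ is within $\epsilon_0/2$ of a sum of at most $2J$ functions $c_j\phi(A(w_j,\cdot))$ with $|c_j|\leq2$. Implement them in parallel by Theorem \ref{thm:analytic}, approximating $\phi$ to accuracy $\epsilon_0/(8J)$.

(iii) Let $P$ be the Chebyshev truncation of $k_j$ of the stated degree $m$. On $[-1,1]$ we have $|k_j-P|\leq1/(4N)$ by \eqref{eq:cheb}, and so $|P|\leq2$. Markov's and Hadamard's inequalities give $[P^{(q)}]_0\leq2m^6$ for $q\leq3$. Proposition \ref{prop:poly} with $\theta=0$ reaches the error $1/(4N)$ for some $r=\OO(Nm^6\log^3(Nm))$, which gives the stated size.
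\end{proof}

Two examples show how the constants behave. The Runge-type kernel $K(dMt)=1/(1+t^2/\beta^2)$ allows any $s$ with $s-s^{-1}<2\beta$, and $C_K$ does not depend on $d$. Part (i) gives the size $N^{2/3}$ up to logarithms when $\beta>1/2$, and $\OO(N^{0.81})$ for Runge's value $\beta=1/5$.

For $K(t)=e^{it}$ and $s=2$, we have $C_K=e^{3dM/4}$, so (iii) is the relevant part. It gives $W=\OO(N(dM+\log N)^{13})$, where \eqref{eq:myd} gives $\OO(N^2(dM+\log N)^2)$. We have not tried to optimize the powers $13$ and $14$. As in \cite{myd}, the quantity $C_F$ may itself grow with $d$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds for arbitrary activation functions}\label{sec:lower}

In this section, every unit may have its own Borel activation function. We use only one property of a network of size $W$: it depends on its input through at most $W+1$ linear forms, one for each unit and one for the output. It is therefore invariant under translations by a subspace of codimension at most $W+1$. We exploit this with the integration by parts that underlies the Cram\'er--Rao inequality.

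Let $\varpi(y)=\prod_a\varrho(y_a)$ be the probability density on a unit cube, of any dimension, with $\varrho(t)$ proportional to $t^4(1-t)^4$. Expectations $\E$ refer to $\varpi$.

\begin{proposition}[Invariant approximations]\label{prop:invariant}
Let $g$ be a polynomial and $\wt g$ a Borel function that is invariant under translations by a subspace $V$. If $\Pi$ is the orthogonal projection onto $V$, then, with an absolute constant $C$,
\[
|\Pi\,\E\nabla g|\leq C\|g-\wt g\|_{L^2(\varpi)},\qquad|\E\tr(\Pi\nabla^2g)|\leq C\sqrt{\dim V}\,\|g-\wt g\|_{L^2(\varpi)}.
\]
\end{proposition}

\begin{proof}
We may assume $\wt g\in L^2(\varpi)$. Extended by zero, $\varpi$ is twice continuously differentiable. The variables $S_a=\varrho'(y_a)/\varrho(y_a)$ and $U_a=\varrho''(y_a)/\varrho(y_a)$ have mean zero and finite variance. By independence, the sums
\[
\frac{\partial_v\varpi}{\varpi}=\sum_av_aS_a,\qquad\frac{\tr(\Pi\nabla^2\varpi)}{\varpi}=\sum_a\Pi_{aa}U_a+2\sum_{a<b}\Pi_{ab}S_aS_b
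\]
have orthogonal summands. Their norms in $L^2(\varpi)$ are thus $\OO(|v|)$ and $\OO(\sqrt{\dim V})$. For $v\in V$, integration along lines parallel to $v$ gives $\int\wt g\,\partial_v\varpi=\int\wt g\,\partial_v^2\varpi=0$. Consequently,
\[
\E\,\partial_vg=-\int(g-\wt g)\,\partial_v\varpi,\qquad\E\tr(\Pi\nabla^2g)=\int(g-\wt g)\tr(\Pi\nabla^2\varpi).
\]
Take $v=\Pi\,\E\nabla g$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Let $e_s(W)$ be the supremum of $\inf_{\wt f}\|f-\wt f\|_{L^2(\mu)}$, where the infimum is over networks of size at most $W$. The supremum is over all $d$ and $M$, all probability measures $\mu$ on $B$, and all real-valued functions \eqref{eq:f} with $C_F\leq1$ and $C_K=1$.\footnote{In \cite{myd}, $C_F$ is computed from the density $F$ of least $L^2$-norm that represents $f$. The lower bounds also hold under that convention. The rescaled kernels $k$ used below are polynomials. For small $\delta>0$, the kernel $(1-\delta)k(t)+\delta e^{t-s}$ is still in $\KK_s$ and has no vanishing Taylor coefficient. For such a kernel, $f$ determines all moments of $F$, and hence $F$ itself. It remains to let $\delta\to0$.}

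\begin{theorem}[Optimality of the exponent]\label{thm:lower}
For all $s>1$ and $W\geq1$, we have $e_s(W)\geq c\,s^{-2}W^{-3/2}$ with an absolute constant $c>0$. Moreover, if $e_s(W)\leq C_0W^{-1-\theta}$ for some $C_0$ and all $W\geq1$, then $\theta\leq\theta_s$.
\end{theorem}

\begin{proof}
For the first claim, take $d=2W+2$, $M=1$, $F=2^{-d}$, $K(t)=t^2/(sd)^2$ and $\mu=\varpi$. Then $f(x)=|x|^2/(3s^2d^2)$. A network of size $W$ is invariant under a subspace $V$ with $\dim V\geq W+1$, and $\tr(\Pi\nabla^2f)=2\dim V/(3s^2d^2)$. The second inequality of Proposition \ref{prop:invariant} gives the claim.

For the second claim, we may now assume $0<\theta\leq1/2$. Below, $C$ denotes constants that depend only on $s$ and $C_0$. Let $\phi\in\KK_s$, $n\geq2$ and $X=[\phi(A(w_i,x_j))]_{i,j=1}^n$, in any dimension $d$. We shall bound $\det X$ by encoding $X$ in the gradient of a function of the class.

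\textit{The kernel.} By \eqref{eq:cheb}, a Chebyshev truncation $P$ of degree $1\leq m\leq C\log n$ is within $1/n$ of $\phi$ on $[-1,1]$. Define a polynomial $k$ by
\[
k(0)=0,\qquad k'(t)=P\big((1+1/m)t\big).
\]
Comparing semi-axes shows that $(1+1/m)E_s\subset E_{s'}$ for $s'=s\exp(\coth(\ln s)/m)$. So \eqref{eq:cheb} gives $|k'|\leq Cm$ in $E_s$. It follows that $k/\kappa\in\KK_s$ for some $0<\kappa\leq Cm$, and, by Cauchy's estimate, that $|k''|\leq Cm$ on $[-1,1]$.

\textit{The function and the measure.} Let $D$ be the power of two in $(n,2n]$. Form a matrix $H$ from $n$ distinct nonconstant rows $H_i\in\{\pm1\}^D$ of the Sylvester--Hadamard matrix. Then $HH^T=DI$ and $H\mathbf1=0$. For $x\in\R^d$ and $y\in\R^D$, let $\iota(x,y)$ consist of $mD$ copies of $x$ followed by $d$ copies of $y$. In dimension $(m+1)dD$ we have
\[
A\big(\iota(w_i,H_i),\iota(x,y)\big)=\frac m{m+1}A(w_i,x)+\frac{H_i\cdot y}{(m+1)D}.
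\]
In this dimension, define
\[
f=\frac1{\kappa n}\sum_{i=1}^nk\big(A(\iota(w_i,H_i),\cdot)\big).
\]
Spreading each point mass over a small cube inside $\Omega$ shows that $f$ is a uniform limit of functions \eqref{eq:f} with $M=C_F=C_K=1$. Let $\mu$ be the law of $\iota(x_j,y)$, where $j$ is uniform in $\{1,\ldots,n\}$ and $y$ is independent of $j$ with density $\varpi$. For each $1\leq W\leq n$, there is then a network $\wt f$ of size at most $W$ with $\|f-\wt f\|_{L^2(\mu)}\leq2C_0W^{-1-\theta}$.

\textit{The gradients.} Put $f_j(y)=f(\iota(x_j,y))$. The vector $\E\nabla f_j$ is the $j$th column of $H^TY/(\kappa n(m+1)D)$, where
\[
Y_{ij}=\E\,k'\left(\frac m{m+1}A(w_i,x_j)+\frac{H_i\cdot y}{(m+1)D}\right).
\]
Since $H\mathbf1=0$, we have $\E|H_i\cdot y|\leq\sqrt D$. The bound on $k''$ then gives $|Y_{ij}-P(A(w_i,x_j))|\leq Cn^{-1/2}$. In the Frobenius norm, therefore, $\|Y-X\|_F\leq C\sqrt n$.

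The functions $y\mapsto\wt f(\iota(x_j,y))$ are all invariant under the same subspace $V\subset\R^D$, of codimension at most $W+1$. Apply the first inequality of Proposition \ref{prop:invariant} to each $f_j$ and sum the squares. We obtain
\[
\|\Pi H^TY\|_F\leq C\kappa n(m+1)D\sqrt n\,W^{-1-\theta}.
\]
The matrix $Y-D^{-1}H\Pi H^TY=D^{-1}H(I-\Pi)H^TY$ has rank at most $W+1$, and $H$ has operator norm $\sqrt D$. Hence the singular values $\lambda_l$ of $X$ satisfy
\[
\Big(\sum_{l>W+1}\lambda_l^2\Big)^{1/2}\leq Cm^2n^2W^{-1-\theta}+C\sqrt n\leq Cm^2n^2W^{-1-\theta},
\]
where the last step uses $W\leq n$ and $\theta\leq1/2$.

Taking $W=\lfloor l/2\rfloor-1$ gives $\lambda_l\leq Cm^2n^2l^{-3/2-\theta}$ for $4\leq l\leq n$. The same bound holds for $l\leq3$, because $\lambda_l\leq n$. Multiplying these bounds, we arrive at
\[
|\det X|^{1/n}\leq Cm^2n^2(n!)^{-(3/2+\theta)/n}\leq Cn^{1/2-\theta}\log^2n.
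\]
So every number in $[0,\theta)$ is admissible, and $\theta\leq\theta_s$.
\end{proof}

Theorems \ref{thm:main}(i) and \ref{thm:lower} together give, for every $s>1$,
\[
\sup\big\{a:\ W^ae_s(W)\text{ is bounded}\big\}=1+\theta_s,
\]
whether we allow all activation functions or only the ReLU. For $s>s_*$, they determine $e_s(W)$ to be $W^{-3/2}$ up to logarithms. Finally, $\theta_s\to0$ as $s\to1$, so the factor $N$ in Theorem \ref{thm:main}(iii) cannot be replaced by $N^\alpha$ with a fixed $\alpha<1$, whatever power of $m+\log N$ is allowed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

The dimension-free cost of approximating the functions \eqref{eq:f} has exponent $1/(1+\theta_s)$, which is less than half of the exponent in \eqref{eq:myd}. The obstruction is the number of linear forms of the input that a network can read. The ReLU reaches this limit, so no other activation function improves the exponent.

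Some questions remain. For $1<s<s_*$, we have characterized $\theta_s$ and estimated it within a constant factor, but we have no closed formula. The networks in parts (i) and (iii) of Theorem \ref{thm:main} are very deep, and their weights have a number of digits polynomial in $1/\epsilon$, as is usual with bit extraction. Part (ii) avoids both features, and we do not know whether its exponent is optimal at polylogarithmic depth. Lastly, the lower bound concerns the worst kernel, measure and dimension for each $W$. It leaves room for smaller exponents for particular kernels, or when factors that depend on $d$ are allowed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
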